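\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite,xspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\feddane}{\texttt{FedDANE}\xspace}
\newcommand{\fedprox}{\texttt{FedProx}\xspace}
\newcommand{\dane}{\texttt{DANE}\xspace}
\newcommand{\ours}{\texttt{TailDANE}\xspace}

\begin{document}

\title{\ours: Near-Optimal Federated Optimization under Heavy-Tailed Dissimilarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
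\maketitle

\begin{abstract}
Federated methods are often analyzed through the ratio $B$ of the root-mean-square local gradient to the global gradient. For $L$-smooth, $\lambda$-weakly convex local functions, \feddane~\cite{feddane} reaches squared gradient norm $\epsilon$ from initial gap $\Delta$ in $O(LB^2\Delta/\epsilon)$ rounds. We replace $B$ by the smaller ratios $B_1\le B_p$ formed with the first and the $p$th moment, $1<p\le2$, and determine the resulting round complexity. With $K$ sampled devices per round and $1/p+1/q=1$, the optimal coefficient of $\Delta/\epsilon$ is
\begin{align*}
&\min\{\sqrt{L\lambda},\,\lambda B_1\}\\
&\quad+\tfrac1K\min\{LB_1,\ L^{1/p}\lambda^{1/q}B_p,\ \lambda B_p^q\}
\end{align*}
up to logarithmic factors, for small $\epsilon$ and $B_1$ above a constant. It is attained by a variant of \feddane in which each device chooses its own proximal constant. The lower bound covers all randomized methods with exact local solvers.
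\end{abstract}

\section{Introduction}

In federated learning, a server fits a model to data held by many devices, only a few of which are available at a time. The cost of training is measured in communication rounds, and it depends on how much the devices disagree.

Li et al.~\cite{feddane} adapted the distributed method \dane~\cite{dane} to this setting. Their method, \feddane, gives each sampled device a subproblem with a gradient correction and a proximal term. They assume $\E_k\|\nabla F_k\|^2\le B^2\|\nabla f\|^2$, where $f$ is the average of the local functions $F_k$. Their main theorem shows that one iteration lowers $f$ in expectation by $\rho\|\nabla f\|^2$, with $\rho$ of order $1/(LB^2)$ at best. This gives $O(LB^2\Delta/\epsilon)$ rounds, however many devices take part.

A second moment is sensitive to rare devices. Suppose a fraction $\alpha$ of the devices share one gradient and the others already fit their data. Then $B=\alpha^{-1/2}$, although no two devices pull in different directions. The ratio
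\[
B_r=\sup_w\frac{(\E_k\|\nabla F_k(w)\|^r)^{1/r}}{\|\nabla f(w)\|}
\]
equals $1$ in this example for $r=1$. We therefore ask which moments actually govern the number of rounds.

We answer this for every pair of bounds $B_1\le B_p$ with $1<p\le2$. The part of the cost that more participation cannot remove depends on the \emph{first moment only}. The tail affects only the part that is divided by $K$. It does so through the term $L^{1/p}\lambda^{1/q}B_p$ and the cap $\lambda B_p^q$, and never raises the coefficient above $LB_1$. In particular, for smooth non-convex functions that are $B$-dissimilar, we obtain
\[
\tO\Big(\Big(1+\frac{B_1}{K}\Big)\frac{L\Delta}{\epsilon}+\frac{B^2}{K}\Big)
\]
rounds when $\epsilon\le L\Delta$, so that $B$ enters the leading term only through logarithms.

Our method, \ours, keeps the corrected subproblem of \feddane and adds two ingredients. A device with a large gradient automatically uses a large proximal constant. The server splits gradients into layers by magnitude and refreshes each layer at its own rate. A lower bound shows that the leading term of the resulting rate is optimal up to logarithms.

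\section{Related Work}

{\bf Rates under Gradient Dissimilarity.} We quote each rate as the coefficient of $\Delta/\epsilon$. \feddane and \fedprox~\cite{fedprox} have coefficient $LB^2$, and minibatch SGD has $L(1+B^2/K)$~\cite{vaswani}. Other results assume an absolute bound $\sigma$ on the gradients or their noise. They correspond to $B\approx\sigma/\sqrt\epsilon$, a case that our upper bound also covers. Read this way, recursive gradient estimators~\cite{sarah,spider} give $L(1+B/K)$, and stochastic proximal methods for weakly convex functions give $\lambda B^2$~\cite{davis,yuan}. Exact gradients allow $\sqrt{L\lambda}$ up to logarithms~\cite{carmonacc}. For noise with a bounded $p$th moment, the sample coefficient of clipped SGD is $LB_p^q$~\cite{zhang}, and variance reduction lowers it to $LB_p^{q-1}$~\cite{liu} and $LB_p^{q/2}$~\cite{fradin}. Up to logarithms, our coefficient is at most each of these, and it is polynomially smaller in wide parameter ranges. It uses the smoothness of every $F_k$, as \feddane does, so lower bounds under averaged smoothness do not apply to it. Guarantees that depend on the number of devices~\cite{lanyang} or on Hessian similarity~\cite{sdane,icgm} are not comparable with ours.

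\vspace{.5em}

{\bf Proximal Methods and Smoothing.} Corrected proximal subproblems have been combined with recursive estimators before, e.g., in~\cite{icgm}. Acceleration on Moreau envelopes of the components appears in~\cite{woodworth} and, for convex federated problems under interpolation, in~\cite{novoselov}. Our inner solver follows the scheme of decreasing smoothing in~\cite{trandinh}, with a non-quadratic penalty designed for the two moment bounds. Exponential penalties are classical in multiplier methods~\cite{tseng}. We also use recursive regularization~\cite{allenzhu,foster}, confidence boosting~\cite{nemirovski}, and the fact that projection can replace clipping under heavy-tailed noise~\cite{fatkhullin}.

\vspace{.5em}

{\bf Lower Bounds.} We use the randomly embedded chains of~\cite{woodworth,carmonlb}, the device of keeping one link noisy at a time from~\cite{arjevani}, and the odd--even split of~\cite{arjevanishamir}. The closest construction is that of Peng et al.~\cite{peng}, who spread each hidden direction over all components to settle finite-sum complexity under individual smoothness. Our instances must in addition be weakly convex on every device, concentrate their information on rare devices, and satisfy the dissimilarity bounds at every point.

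\section{Methods}

We fix the problem and the communication model in Section~\ref{sec:setup}, collect background in Section~\ref{sec:prelim}, and describe \ours in Section~\ref{sec:method}.

\subsection{Problem Setup}\label{sec:setup}

The objective is $f(w)=\sum_k\pi_kF_k(w)=\E_k[F_k(w)]$, with probability weights $\pi_k$ on any finite number of devices. Each $F_k$ is twice continuously differentiable on a Euclidean space, and
\begin{equation}\label{eq:ass}
-\lambda I\preceq\nabla^2F_k\preceq LI,\qquad f(w^0)-\inf f\le\Delta,
\end{equation}
where $0<\lambda\le L$. For vectors $Z_k$ indexed by devices, write $\|Z\|_{(r)}=(\E_k\|Z_k\|^r)^{1/r}$. Fix $p\in(1,2]$, $q=p/(p-1)$, and dissimilarity bounds $1\le B_1\le B_p$ (Definition~\ref{def:dis}). Set
\begin{gather*}
\kappa=L/\lambda,\qquad T=\lambda\Delta/\epsilon,\qquad J=\lceil\log_2 3\kappa\rceil,\\
\sD=\min\{\sqrt\kappa,B_1\},\qquad
\sW=\min\{B_1\kappa,\,B_p\kappa^{1/p},\,B_p^q\}.
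\end{gather*}
Since $B_p\kappa^{1/p}$ lies between $\kappa$ and $B_p^q$, we have $\sD\le\min\{\kappa,B_p^q\}\le\sW$.

In one \emph{round} the server exchanges messages with $K$ devices drawn independently from $\pi$. Each draw is a \emph{contact}. A \emph{batch} is a group of contacts whose queries do not depend on each other's replies. A batch of $b$ contacts takes $\lceil b/K\rceil$ rounds.

Constants $C$ depend only on $p$ and may change from line to line. For a failure probability $\delta$, let $\ell=\lceil C\ln(e\kappa B_p(1+T)/\delta)\rceil$. The notation $\tO$ hides factors $C\ell^C$.

\subsection{Preliminaries: \feddane and Robust Means}\label{sec:prelim}

Given an estimate $g^t$ of $\nabla f(w^t)$, \feddane has each sampled device approximately minimize
\[
F_k(u)+\ip{g^t-\nabla F_k(w^t)}{u-w^t}+\tfrac\mu2\|u-w^t\|^2,
\]
and averages the answers. Its analysis needs $\mu=\Omega(LB^2)$.

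We need two standard facts. First, the mean $\bar Z$ of $b$ independent copies of $Z_k$ satisfies, for $r\in[1,2]$,
\begin{equation}\label{eq:mean}
\E\|\bar Z-\E_kZ_k\|^r\le4b^{1-r}\|Z\|_{(r)}^r .
\end{equation}
Indeed, symmetrization bounds the left side by $(2/b)^r\E(\sum_i\|Z_{k_i}\|^2)^{r/2}$, and $r/2\le1$.

Second, take $\ell$ independent points, each within $\eta$ of a target with probability at least $9/10$. \emph{Majority selection} returns the point that is the center of the smallest ball containing more than half of them. By Hoeffding's inequality it is within $3\eta$ of the target, except with probability $e^{-\ell/4}$. Together with \eqref{eq:mean}, this gives a \emph{robust mean} of accuracy $\eta$ from one batch of $\ell\lceil C(\sigma/\eta)^{r/(r-1)}\rceil$ contacts, whenever $\|Z\|_{(r)}\le\sigma$ and $r\in\{p,2\}$.

\subsection{Proposed Method: \ours}\label{sec:method}

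\ours works with the corrected functions
\begin{equation}\label{eq:P}
P_k(u)=F_k(u)+\ip{g^t-\nabla F_k(w^t)}{u-w^t}+\lambda\|u-c\|^2
\end{equation}
and their average $P$. Each $P_k$ is $\lambda$-strongly convex and $3L$-smooth. The server also maintains an upper bound $\theta_t$ on $\|\nabla f(w^t)\|$; see Algorithm~\ref{alg:outer}.

\begin{algorithm}[h]
\caption{Proposed method: \ours}\label{alg:outer}
\begin{algorithmic}[1]
\STATE $\theta_0=\sqrt{2L\Delta}$
\FOR{$t=0,1,\dots$}
\STATE If $\theta_t^2\le\epsilon$, return $w^t$
\STATE If $\theta_0,\dots,\theta_t$ all exceed $8\sqrt{\lambda\Delta}$, set $c=w^0$ (\emph{warm-up}); otherwise set $c=w^t$ (\emph{main phase})
\STATE Form the gradient estimate $g^t$
\STATE Compute an approximate minimizer $w^{t+1}$ of $P$
\STATE $\theta_{t+1}=\theta_t/32+2\lambda\|w^{t+1}-c\|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

{\bf Device-specific Proximal Constants.} Algorithm~\ref{alg:inner} takes $1$-strongly convex functions $\phi_k$ whose average has its minimizer in the unit ball. Its parameters are
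\begin{gather*}
\beta_1=CJ\sD,\quad\beta_p=CJB_p,\quad H=CJ^2\kappa,\\
A=60\beta_1\ln(2H),\quad n=\lceil10^4A\rceil,\\
b=\lceil C\min\{H\ln n,\beta_p^q\}/n\rceil .
\end{gather*}
It uses the penalty $\Psi(V)=\min_{V'+V''=V}\{\Psi_1(V')+\Psi_2(V'')\}$, where
\begin{align*}
\Psi_1(V)&=A\exp\big(\sqrt{1+\|V/60\|^2}-1\big),\\
\Psi_2(V)&=A(\beta_p\|V\|/A)^q .
\end{align*}

\begin{algorithm}[h]
\caption{Inner solver}\label{alg:inner}
\begin{algorithmic}[1]
\STATE $X_0=z_0=0$
\FOR{$i=1,\dots,n$}
\STATE Server sends $Y_i=X_{i-1}+z_{i-1}$ to $b$ sampled devices
\STATE Device $k$ computes $u_k=\argmin_u\{i\phi_k(u)+\Psi(Y_i-iu)\}$ and replies $s_k=\nabla\Psi(Y_i-iu_k)$
\STATE Server averages the replies into $v_i$ and projects $z_{i-1}-v_i/A$ onto the unit ball to get $z_i$
\STATE $X_i=X_{i-1}+z_i$
\ENDFOR
\STATE Return $X_n/n$
\end{algorithmic}
\end{algorithm}

Since $\Psi$ is radial, $s_k=\nabla\phi_k(u_k)=\mu_k(Y_i/i-u_k)$ for a scalar $\mu_k\ge0$. Thus $u_k$ minimizes $\phi_k(u)+\frac{\mu_k}2\|u-Y_i/i\|^2$. For the functions used below, this is the \feddane subproblem with a shifted center and a constant chosen by the device.

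{\bf Minimizing $P$.} Suppose the local functions are $\nu$-strongly convex and the minimizer of their average is within $R$ of $x$. A \emph{halving call} runs $\ell$ independent copies of Algorithm~\ref{alg:inner} in parallel on $u\mapsto\phi_k(x+Ru)/(\nu R^2)$, applies majority selection, and undoes the scaling.

Let $h$ be the least integer with $\varsigma:=3\theta_t2^{-h}\le\theta_t/(64(2J+1))$. Starting at $w^t$ with radius $3\theta_t/\lambda$, the server makes $h$ halving calls on the $P_k$, halving the radius each time, and obtains $x_0$. Put $\nu_j=2^j\lambda$. For $j=0,\dots,J-1$, it adds $\frac{\nu_j}2\|u-x_j\|^2$ to every local function and obtains $x_{j+1}$ from one call with center $x_j$, radius $\varsigma/\nu_j$ and modulus $\nu_{j+1}$. Finally $w^{t+1}=x_J$.

{\bf Layered Gradient Estimates.} During warm-up, and throughout if $\kappa\ge B_p^q$, $g^t$ is a robust mean of accuracy $\theta_t/64$. Otherwise $\sW=B_r\kappa^{1/r}\ge\kappa$ for some $r\in\{1,p\}$, and we split the main phase into epochs. An epoch that starts at $t_0$ lasts while $\theta_t>\theta_{t_0}/2$. Within it, gradients and $\theta_t$ are measured in units of $\theta_{t_0}/2$.

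Let $\mathrm{clip}_s$ be the projection onto the ball of radius $s$. Define the layers $\Pi_0=\mathrm{clip}_1$ and $\Pi_l=\mathrm{clip}_{2^l}-\mathrm{clip}_{2^{l-1}}$ for $1\le l\le l^*=\lceil q\log_2(5120B_p\sqrt{1+T})\rceil$. The server keeps an estimate $g_l$ of $\E_k\Pi_l(\nabla F_k(w^t))$ and uses $g^t=\sum_lg_l$.

When an epoch starts, each $g_l$ is a robust mean of accuracy $\eta=1/(256(l^*+1))$, and each layer has credit $S_l=0$. On passing from $t$ to $t+1$ within the epoch, every credit grows by $b_t=\lceil\sW\theta_t^2\rceil$. Each layer then does one of the following.
\begin{itemize}
\item If $S_l\ge Q_{l,t}:=2^{l(2-r)}(B_r\theta_t)^r$, it is \emph{refreshed}: $g_l$ becomes a new robust mean of accuracy $\eta$, based on the second moment, and $S_l$ is reset to $0$.
\item Otherwise $g_l$ is increased by the mean of $\Pi_l(\nabla F_k(w^{t+1}))-\Pi_l(\nabla F_k(w^t))$ over $\Lambda b_t$ new contacts, where $\Lambda=\lceil C\ell^4\rceil$.
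\end{itemize}
Devices store nothing between contacts.

\section{Analysis}

We first state how accurately the devices must solve their subproblems and how much they may differ.

\begin{definition}[$\gamma$-inexact Reply]
A reply $\tilde s_k$ in Algorithm~\ref{alg:inner} is $\gamma$-inexact if $\|\tilde s_k-s_k\|\le\gamma\|s_k\|$. It may depend on the device, its query, and fresh randomness.
\end{definition}

For a given $\mu_k$, this is the criterion of~\cite{feddane}.

\begin{definition}[$(B_1,B_p)$-dissimilarity]\label{def:dis}
The local functions are $(B_1,B_p)$-dissimilar if $\|\nabla F(w)\|_{(r)}\le B_r\|\nabla f(w)\|$ for all $w$ and $r\in\{1,p\}$.
\end{definition}

$B$-dissimilarity at all points implies this for every $p$, with $B_1\le B_p\le B$. The upper bounds below assume \eqref{eq:ass}, Definition~\ref{def:dis}, and $\gamma\le1/(12n)$. The last condition allows $\gamma$ of order $1/(J^2\sD)$, whereas~\cite{feddane} needs $\gamma=O(1/B^2)$.

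\subsection{Convex Case}

We begin with the convex subproblem \eqref{eq:P}. Call iteration $t$ \emph{valid} if
\begin{gather*}
\|\nabla f(w^t)\|\le\theta_t,\qquad2\lambda\|w^t-c\|\le\theta_t,\\
\|g^t-\nabla f(w^t)\|\le\theta_t/64 .
\end{gather*}
Call it \emph{successful} if in addition $\|\nabla P(w^{t+1})\|\le\theta_t/64$.

\begin{theorem}[Proximal Step]\label{th:step}
Given the history up to the formation of $g^t$, a valid iteration is successful except with probability $O(Je^{-\ell/4})$. Computing $w^{t+1}$ takes $O(J^3\sD)$ batches and $\tO(\min\{\kappa,B_p^q\})$ contacts.
\end{theorem}

The proof is in Appendix~\ref{app:step}. The exponential part of $\Psi$ makes the smoothing error depend on a first moment, and the power part controls the $p$th moment of the replies. The gradient correction caps the dissimilarity of the subproblem at $O(\sqrt\kappa)$. For convex $F_k$, the warm-up alone solves the problem.

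\begin{corollary}[Convergence: Convex Case]\label{cor:convex}
Let the $F_k$ be convex, $\epsilon\le L\Delta$, and $\lambda=\epsilon/(64\Delta)$. With probability at least $1-\delta$, \ours returns $w$ with $\|\nabla f(w)\|^2\le\epsilon$ within
$\tO(\min\{B_1,\sqrt{L\Delta/\epsilon}\}+B_p^q/K)$ rounds.
\end{corollary}

\subsection{Non-convex Case}

In the main phase, a modified objective decreases with a constant that involves neither $L$ nor the dissimilarity.

\begin{theorem}[Sufficient Decrease]\label{th:dec}
Let $\Phi_t=f(w^t)-\inf f+\theta_t^2/(8\lambda)$. Every successful main-phase iteration satisfies
\[
\Phi_{t+1}\le\Phi_t-\frac{\theta_t^2}{9\lambda}\le\Phi_t-\frac{\|\nabla f(w^t)\|^2}{9\lambda}.
\]
\end{theorem}

Appendix~\ref{app:dec} proves this theorem and the corollary. Adding the cost of the gradient estimates gives our main result.

\begin{theorem}[Convergence: Non-convex Case]\label{th:main}
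With probability at least $1-\delta$, \ours returns $w$ with $\|\nabla f(w)\|^2\le\epsilon$ within
\[
\tO\Big(\frac{\lambda\Delta}{\epsilon}\Big(\sD+\frac{\sW}{K}\Big)+\sD+\frac{B_p^q}{K}\Big)
\]
rounds. If all devices take part in every round, $O((T+J)J^3\sD)$ rounds suffice, whatever the value of $B_p$. The same bounds hold for the goal $\E\|\nabla f(w)\|^2\le2\epsilon$.
\end{theorem}

See Appendix~\ref{app:main}. A high layer is expensive to refresh, but few devices reach it, so it drifts slowly. For every layer, the product of these two effects is at most of order $\sW^2$.

The proofs use Definition~\ref{def:dis} only to deduce $\|\nabla F(x)\|_{(r)}\le B_r\theta$ from $\|\nabla f(x)\|\le\theta$ for some $\theta\ge\sqrt\epsilon$. They therefore also hold when its right side is $B_r\max\{\|\nabla f(w)\|,\sqrt\epsilon\}$. This includes $\|\nabla F-\nabla f\|_{(p)}\le\sigma$, with $B_1=B_p=1+\sigma/\sqrt\epsilon$.

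\subsection{Optimality}

Consider any randomized method in the model of Section~\ref{sec:setup}, with unrestricted messages and memory. A contacted device may adaptively make oracle calls of two kinds. It may obtain the value and derivatives of $F_k$ at any point. It may also obtain the exact minimizer of $F_k+\Gamma$, for any differentiable $\Gamma$ of its choice that is strongly convex with modulus above $\lambda$. The total number of calls has an arbitrary finite bound that does not depend on the dimension. This class contains \ours, as well as \feddane and \fedprox with $\mu>\lambda$.

\begin{theorem}[Lower Bound]\label{th:lower}
There is a constant $C_0$, depending only on $p$, with the following property. Let $C_0\le B_1\le B_p$ and $T\ge C_0B_1$. For every method that uses at most
\[
\frac1{C_0}\cdot\frac{\lambda\Delta}{\epsilon}\Big(\sD+\frac{\sW}{K}\Big)
\]
rounds, there is a $(B_1,B_p)$-dissimilar problem satisfying \eqref{eq:ass} on which its output has $\|\nabla f\|^2\ge5\epsilon$ with probability at least $1/2$. The term with $\sD$ is also necessary under full participation.
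\end{theorem}

The proof is in Appendix~\ref{app:lower}. The two theorems match up to logarithms once also $T\ge B_p^q/\sW$.

\section{Discussions}

The rate shows when heavy tails matter. If $\lambda$ is comparable to $L$, the leading term depends on $B_1$ alone. If the local functions are nearly convex, a rare device can acquire a large gradient within one long proximal step, and the server must keep sampling to notice it. For $B_1=B_p\ge\sqrt\kappa$, lowering the order of the moment from $2$ to $p$ multiplies the optimal number of contacts by $\kappa^{1/p-1/2}$.

Our guarantees concern a modified method, not \feddane itself. They use dissimilarity at the minimizers of the subproblems as well as at the iterates, and the method must know the constants of the problem. We have not optimized the logarithms, proved the additive terms or the convex rate optimal, or run experiments.

\newpage
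\onecolumn
\appendices

\section{Proof for Theorem~\ref{th:step}}\label{app:step}

\begin{lemma}\label{lem:inner}
Let $\beta_1,\beta_p\ge1$ and $H\ge2$. Let each $\phi_k$ be $1$-strongly convex and $H$-smooth, and let the minimizer $x^*$ of $\E_k\phi_k$ satisfy $\|x^*\|\le1$. Suppose $G_k=\nabla\phi_k(x^*)$ satisfies
\[
\|G\|_{(1)}\le\beta_1,\qquad\|G\|_{(p)}\le\beta_p,\qquad\|G\|_{(2)}^2\le H,\qquad\max_k\|G_k\|\le H .
\]
If $\gamma\le1/(12n)$, Algorithm~\ref{alg:inner} returns a point within $1/6$ of $x^*$ with probability at least $9/10$.
\end{lemma}

\begin{proof}
\emph{The penalty.} The function $\Psi$ is convex and differentiable, and $\Psi(0)=A\ge60$. If $V=V'+V''$ is the optimal split, then $\nabla\Psi(V)=\nabla\Psi_1(V')=\nabla\Psi_2(V'')$. Differentiation gives $\|\nabla\Psi_1\|\le\Psi_1/60$, $\nabla^2\Psi_1\preceq(2\Psi_1/60^2)I$ and $\|\nabla\Psi_2\|^p=(q\beta_p)^p\Psi_2/A$. Also $\|V'\|\le\Psi_1(V')$ and $\|V''\|\le A+\Psi_2(V'')$. Hence
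\begin{equation}\label{eq:K1}
\|\nabla\Psi\|\le\Psi/60,\qquad\|\nabla\Psi\|^p\le(q\beta_p)^p\Psi/A,\qquad\|V\|\le2\Psi(V).
\end{equation}
A shift $d$ with $\|d\|\le2$ multiplies $\Psi_1$ by at most $e^{1/30}\le2$. Adding the shift to $V'$ and keeping $V''$ gives
\begin{equation}\label{eq:K2}
\Psi(V+d)\le2\Psi(V),\qquad
\Psi(V+d)\le\Psi(V)+\ip{\nabla\Psi(V)}{d}+\frac{\Psi(V)}{1800}\|d\|^2 .
\end{equation}
Put $a=\sqrt{1+\|V'/60\|^2}$. The inequality $x\le e^{x-1}$ gives $a\le\ln(2H)+e^{a-1}/(2H)$, so
\[
\ip{G_k}{V'}\le60a\|G_k\|\le60\ln(2H)\|G_k\|+\tfrac12\Psi_1(V').
\]
Young's inequality and $q\ge2$ give $\ip{G_k}{V''}\le A\|G_k/\beta_p\|^p+\frac12\Psi_2(V'')$. Therefore, for any vectors $V_k$,
\begin{equation}\label{eq:K3}
\E_k\ip{G_k}{V_k}\le2A+\tfrac12\E_k\Psi(V_k).
\end{equation}

\emph{The potential.} For $i\ge0$ define the convex function
\[
E_i(X)=2A+\E_k\min_u\big\{i\,[\phi_k(u)-\phi_k(x^*)]+\Psi(X-iu)\big\}.
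\]
For $i\ge1$, let $u_k$ be the minimizers, $V_k=X-iu_k$, and $R_k=\phi_k(u_k)-\phi_k(x^*)-\ip{G_k}{u_k-x^*}\ge0$. Then $\nabla E_i(X)=\E_k\nabla\Psi(V_k)$. Since $\E_kG_k=0$, \eqref{eq:K3} yields
\begin{equation}\label{eq:E1}
E_i(X)=2A+\E_k\big[iR_k+\Psi(V_k)-\ip{G_k}{V_k}\big]\ge\E_k\big[iR_k+\tfrac12\Psi(V_k)\big].
\end{equation}
Replacing $u$ by $((i-1)u+x^*)/i$ and using the convexity of $\phi_k$ shows that
\begin{equation}\label{eq:E2}
E_i(X+x^*)\le E_{i-1}(X).
\end{equation}
Let $\cV_i=E_i(X_i)+\frac A2\|z_i-x^*\|^2$. Then $\cV_i\ge0$ and $\cV_0\le3.5A$.

\emph{One step.} Suppose $\cV_{i-1}\le60A$. The points $Y_i$ and $X_{i-1}+x^*$ are at distance at most $2$. The first part of \eqref{eq:K2}, followed by \eqref{eq:E1} and \eqref{eq:E2}, gives $E_i(Y_i)\le3E_i(X_{i-1}+x^*)\le180A$. So at $X=Y_i$ we have $\E_k\Psi(V_k)\le360A$ and $\E_kR_k\le180A/i$. Since $s_k=\nabla\phi_k(u_k)$, smoothness and convexity give $\|s_k-G_k\|^2\le2HR_k$. With \eqref{eq:K1}, we obtain
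\begin{equation}\label{eq:smom}
\|s\|_{(1)}\le6A,\qquad\|s\|_{(p)}^p\le360(q\beta_p)^p,\qquad\|s\|_{(2)}^2\le2H+\frac{720HA}{i}\le\frac{3Hn}{i}.
\end{equation}
Let $\bar s=\E_ks_k=\nabla E_i(Y_i)$ and $d=z_i-z_{i-1}=X_i-Y_i$, so $\|d\|\le2$. The second part of \eqref{eq:K2}, the convexity of $E_i$ and \eqref{eq:E2} give
\[
E_i(X_i)\le E_i(Y_i)+\ip{\bar s}{d}+\tfrac A5\|d\|^2\le E_{i-1}(X_{i-1})+\ip{\bar s}{z_i-x^*}+\tfrac A5\|d\|^2 .
\]
The projection step satisfies $\ip{v_i}{z_i-x^*}\le\frac A2(\|z_{i-1}-x^*\|^2-\|z_i-x^*\|^2-\|d\|^2)$. Write $v_i=\bar s+\xi_i+\xi_i'$, where $\xi_i$ is the sampling error of the exact replies and $\xi_i'$ is due to inexactness. Since $\|\xi_i\|\|d\|-\frac A4\|d\|^2\le\min\{\|\xi_i\|^2/A,2\|\xi_i\|\}$,
\begin{equation}\label{eq:rec}
\cV_i\le\cV_{i-1}-\ip{\xi_i}{z_{i-1}-x^*}+\min\{\|\xi_i\|^2/A,\,2\|\xi_i\|\}+2\|\xi_i'\| .
\end{equation}

\emph{Summation.} Given the past, the inner product in \eqref{eq:rec} has mean zero, and the last term has mean at most $12\gamma A\le A/n$. The minimum is at most $\|\xi_i\|^2/A$ and at most $2A^{1-p}\|\xi_i\|^p$. By \eqref{eq:smom} and \eqref{eq:mean}, its conditional means sum over $i\le n$ to at most
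\[
\min\Big\{\frac{3Hn(1+\ln n)}{Ab},\ 2880\,n(q\beta_p)^p(Ab)^{1-p}\Big\}\le A ,
\]
by the choice of $b$ and because $n/A$ is bounded by a constant. Stop the process at the first $i$ with $\cV_i>60A$, or at $n$. The stopped value has mean at most $5.5A$, so $\cV_n\le60A$ with probability at least $1-5.5/60>9/10$.

On this event apply \eqref{eq:E1} at $X_n$. We have $X_n/n=u_k+V_k/n$ for every $k$, and $R_k\ge\frac12\|u_k-x^*\|^2$. With \eqref{eq:K1},
\[
\|X_n/n-x^*\|\le\E_k\|u_k-x^*\|+\frac{\E_k\|V_k\|}{n}\le\sqrt{\frac{120A}{n}}+\frac{240A}{n}<\frac16 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:step}]
Write $w=w^t$ and $\theta=\theta_t$. We have
\begin{equation}\label{eq:gradP}
\nabla P(x)=\nabla f(x)+(g^t-\nabla f(w))+2\lambda(x-c).
\end{equation}
Let $x$ be any point with $\|\nabla P(x)\|\le\theta/64$. Validity gives $\|\nabla P(x)-\nabla P(w)\|\le3\theta$. Strong convexity then gives $\lambda\|x-w\|\le3\theta$, and \eqref{eq:gradP} gives $\|\nabla f(x)\|\le8\theta$. Put $\zeta_k=\nabla F_k(x)-\nabla F_k(w)$. Co-coercivity of each $\nabla P_k$ yields
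\[
\E_k\|\zeta_k+2\lambda(x-w)\|^2\le3L\ip{\nabla P(x)-\nabla P(w)}{x-w}\le27\kappa\theta^2 .
\]
Consequently, for $r\in\{1,p\}$,
\begin{equation}\label{eq:zeta}
\|\nabla F(x)\|_{(r)}\le8B_r\theta,\qquad\|\zeta\|_{(r)}\le9B_r\theta,\qquad\|\zeta\|_{(2)}\le12\sqrt\kappa\,\theta,\qquad\max_k\|\zeta_k\|\le3\kappa\theta .
\end{equation}

Consider a halving call whose target $x$ lies within its radius and satisfies $\|\nabla P(x)\|\le\theta/64$. The local functions differ from the $P_k$ by a common quadratic, so their gradients at $x$ are $\zeta_k-\E_k\zeta_k$. Rescaling divides gradients by $\nu R\ge\varsigma=\Omega(\theta/J)$ and leaves a smoothness constant of at most $4\kappa$. By \eqref{eq:zeta}, Lemma~\ref{lem:inner} applies with the stated $\beta_1,\beta_p,H$. The call therefore returns a point within $R/2$ of $x$, except with probability $e^{-\ell/4}$.

Let $x_j^*$ minimize the average local function after $j$ quadratics have been added. We show by induction that, as long as the calls succeed,
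\[
\|\nabla P(x_j^*)\|\le2j\varsigma,\qquad\|x_j-x_j^*\|\le\varsigma/\nu_j .
\]
For $j=0$ this follows from $\nabla P(x_0^*)=0$, $\|x_0^*-w\|\le3\theta/\lambda$ and the first $h$ calls. Next, $x_{j+1}^*$ is the image of $x_j$ under a proximal map that fixes $x_j^*$. Firm nonexpansiveness gives
\[
\|x_{j+1}^*-x_j^*\|^2+\|x_{j+1}^*-x_j\|^2\le(\varsigma/\nu_j)^2 .
\]
The first $j$ quadratics have total curvature $\nu_j-\lambda$, so the optimality conditions give
\[
\nabla P(x_{j+1}^*)-\nabla P(x_j^*)=-(\nu_j-\lambda)(x_{j+1}^*-x_j^*)-\nu_j(x_{j+1}^*-x_j).
\]
This vector has norm at most $2\varsigma$. Since $2J\varsigma\le\theta/64$, the next call meets both requirements, which completes the induction. As $\nu_J\ge3L$, we conclude that $\|\nabla P(x_J)\|\le(2J+1)\varsigma\le\theta/64$.

There are $h+J=O(J)$ calls. Each uses $n=O(J^2\sD)$ batches and $\ell nb=\tO(\min\{\kappa,B_p^q\})$ contacts.
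\end{proof}

\section{Proofs for Corollary~\ref{cor:convex} and Theorem~\ref{th:dec}}\label{app:dec}

By \eqref{eq:gradP}, a successful iteration satisfies
\begin{equation}\label{eq:succ}
\|\nabla f(w^{t+1})+2\lambda(w^{t+1}-c)\|\le\theta_t/32 .
\end{equation}
Hence $\|\nabla f(w^{t+1})\|\le\theta_{t+1}$ and $2\lambda\|w^{t+1}-c\|\le\theta_{t+1}$. So the first two conditions of validity hold at iteration $t+1$. They hold at $t=0$ because $\|\nabla f(w^0)\|^2\le2L\Delta$. Whenever $g^t$ is a single robust mean, the third condition holds except with probability $e^{-\ell/4}$, at a cost of $O(\ell B_p^q)$ contacts.

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
We bound the length of the warm-up for general $\lambda$. Let $\hat w$ minimize the $\lambda$-strongly convex function $f+\lambda\|\cdot-w^0\|^2$. Then $\lambda\|\hat w-w^0\|^2\le\Delta$. In a successful warm-up iteration, \eqref{eq:succ} gives $\lambda\|w^{t+1}-\hat w\|\le\theta_t/32$, and so
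\[
\theta_{t+1}\le3\theta_t/32+2\sqrt{\lambda\Delta}\le\theta_t/2 .
\]
Thus the warm-up ends within $J$ iterations, except with probability $O(J^2e^{-\ell/4})\le\delta$. For $\lambda=\epsilon/(64\Delta)$, it ends exactly when the method stops. Theorem~\ref{th:step} gives the number of rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dec}]
Let $d=w^{t+1}-w^t$. Weak convexity and \eqref{eq:succ} give
\[
f(w^{t+1})-f(w^t)\le\ip{\nabla f(w^{t+1})}{d}+\frac\lambda2\|d\|^2\le\frac{\theta_t}{32}\|d\|-\frac{3\lambda}2\|d\|^2\le\frac{\theta_t^2}{2048\lambda}-\lambda\|d\|^2 .
\]
Also $\theta_{t+1}^2/(8\lambda)\le\theta_t^2/(4096\lambda)+\lambda\|d\|^2$. Add the two bounds and use $1/8-3/4096>1/9$.
\end{proof}

\section{Proof for Theorem~\ref{th:main}}\label{app:main}

We use the following consequence of \cite[Theorem 3.4]{pinelis}. Let a martingale in a Euclidean space start at $0$. Suppose that, almost surely, its increments have norm at most $a$ and their conditional second moments sum to at most $v$. Then its norm ever reaches $\eta$ with probability at most $2\exp(-\eta^2/(2v+2a\eta/3))$.

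\begin{proof}
We follow the run up to its first unsuccessful iteration.

\emph{Number of iterations.} The warm-up has at most $J$ iterations. At the first main-phase iterate, $\|\nabla f(w^t)\|$ and $2\lambda\|w^t-w^0\|$ are at most $\theta_t\le8\sqrt{\lambda\Delta}$. Weak convexity gives $f(w^t)\le f(w^0)+5\theta_t^2/(8\lambda)$, so $\Phi_t\le49\Delta$. By Theorem~\ref{th:dec}, in the main phase
\begin{equation}\label{eq:sum}
\theta_t^2\le392\lambda\Delta,\qquad\sum_{t\text{ successful}}\theta_t^2\le441\lambda\Delta .
\end{equation}
Every executed iteration has $\theta_t^2>\epsilon$, so there are at most $441T$ successful main-phase iterations. There are $O(\ell)$ epochs, and the unit of each exceeds $\sqrt\epsilon/2$. In these units, $1<\theta_t\le40\sqrt T$, and $\sum_tb_t=O(\sW T)$ over the whole run.

\emph{Truncation.} The layers sum to $\mathrm{clip}_{2^{l^*}}$. The omitted part of $\nabla f(w^t)$ has norm at most
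\[
\E_k(\|\nabla F_k(w^t)\|-2^{l^*})_+\le(B_p\theta_t)^p\,2^{l^*(1-p)}\le1/128 .
\]
If every $g_l$ has error at most $2\eta$, the error of $g^t$ is thus at most $1/64\le\theta_t/64$, as validity requires.

\emph{Robust means.} Fix a layer and put $s=2^l$. We have $\|\Pi_l(G)\|\le\min\{s,\|G\|\}$. At the start of an epoch the layer therefore has $(p)$-norm at most $2B_p$, and its robust mean costs $\tO(B_p^q)$ contacts. At a refresh, \eqref{eq:zeta} with $x=w^{t+1}$ bounds its second moment by $s^{2-r}(8B_r\theta_t)^r\le64Q_{l,t}\le64S_l$. The refresh costs $\tO(S_l)$ contacts, and the credits spent by one layer sum to at most $\sum_tb_t$.

\emph{Increments.} Let $Z_k=\Pi_l(\nabla F_k(w^{t+1}))-\Pi_l(\nabla F_k(w^t))$. Since $\Pi_l$ is $2$-Lipschitz, \eqref{eq:zeta} gives $\|Z_k\|\le6\kappa\theta_t$ and $\|Z\|_{(2)}^2\le C\kappa\theta_t^2$. For $l\ge1$, $Z_k$ vanishes unless one of the two gradients has norm above $s/2$. By Markov's inequality, $Z_k\ne0$ with probability at most $C(B_r\theta_t/s)^r$. For $l=0$ this bound is trivial. Put $u=\sW\theta_t/s$, so that $u^r=\kappa(B_r\theta_t/s)^r$. Then
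\[
\|Z\|_{(2)}^2\le C\kappa\theta_t^2\min\{1,u^r\},\qquad Q_{l,t}=s^2u^r/\kappa .
\]
Because $1\le r\le2$, we have $\min\{u^r,u^{2r}\}\le u^2$. This gives the key estimate
\begin{equation}\label{eq:key}
Q_{l,t}\,\|Z\|_{(2)}^2\le C\theta_t^2s^2u^2=C\sW^2\theta_t^4\le Cb_t^2 .
\end{equation}

Between two robust means, the additional error of $g_l$ is a martingale with one increment $(Z_k-\E_kZ_k)/(\Lambda b_t)$ per contact. We stop it once an iteration is unsuccessful. This is legitimate because the success of iteration $t$ is determined before these contacts are drawn. The increments have norm at most $12/\Lambda$, since $b_t\ge\kappa\theta_t$.

Let $S_{l,t}$ be the credit after $b_t$ is added. At a step without refresh, $S_{l,t}<Q_{l,t}$. By \eqref{eq:key}, the conditional second moments sum to at most
\[
\sum_t\frac{Cb_t}{\Lambda Q_{l,t}}\le\frac C\Lambda\sum_t\frac{b_t}{S_{l,t}}\le\frac C\Lambda\Big(1+\ln\sum_tb_t\Big)\le\frac{C\ell}\Lambda ,
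\]
because the $S_{l,t}$ are the partial sums of the integers $b_t\ge1$. We have $\eta=\Omega(1/\ell)$. For a large enough constant in $\Lambda$, the martingale reaches norm $\eta$ with probability at most $2e^{-\ell}$.

\emph{Conclusion.} There are $O((1+T)\ell^2)$ halving calls, robust means and martingales. By a union bound, all iterations are successful with probability at least $1-\delta$. The output then satisfies $\|\nabla f(w^t)\|^2\le\theta_t^2\le\epsilon$. Each gradient estimate takes one batch. With Theorem~\ref{th:step}, the run uses $O((T+J)J^3\sD)$ batches and $\tO(T\sW+B_p^q)$ contacts. The number of rounds is at most the first count plus $1/K$ times the second. Under full participation, any batch can be carried out in one round.

For the bound in expectation, note that a successful run ends within distance $C(1+T)\sqrt\epsilon/\lambda$ of $w^0$. This follows from \eqref{eq:sum} and $\lambda\|w^{t+1}-w^t\|\le3\theta_t\le3\theta_t^2/\sqrt\epsilon$. Return $w^0$ instead if the output is farther away or the round budget is exceeded. Then $\|\nabla f\|^2\le C\kappa^2(1+T)^2\epsilon$ holds surely, and $\delta=1/(C\kappa^2(1+T)^2)$ gives the claim.
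\end{proof}

\section{Proof for Theorem~\ref{th:lower}}\label{app:lower}

We take $w^0=0$ and build one instance for each of the two terms. Both are chains of $M$ blocks $x_1,\dots,x_M\in\R^m$.

\subsection{Gates and Embedding}

Fix a smooth nondecreasing $\psi$ with $\psi'\le2$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and lies strictly between these values on $(0,1)$. Fix a smooth nondecreasing $\varphi\ge0$ with compactly supported derivative, $\varphi''\le1$, and $\varphi'=42$ on $[-2,20]$. Let $\bar\varphi=\sup\varphi$. With $y_0=1$, define
\[
y_j=\frac1m\sum_{i=1}^m\psi(2x_{j,i}-1),\qquad a_j=\psi(4y_{j-1}-2),\qquad c_j=\psi\Big(\sum_{l\ge j}(4y_l-1)_+^3\Big),\qquad e_j=a_j(1-c_j).
\]
Here $y_j$ measures progress in block $j$, and $e_j$ marks the block at the front. We use four properties.
\begin{itemize}
\item[(G1)] If $e_j\ne0$, then $y_{j-1}>1/2$ and $y_l<1/2$ for all $l\ge j$. So at most one $e_j$ is nonzero. The others vanish together with their first two derivatives.
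\item[(G2)] If $j$ is the first index with $y_j<3/4$, then $a_j=1$ and more than $m/4$ coordinates of $x_j$ are below $1$.
\item[(G3)] If $y_l\le1/4$ for all $l\ge j$, then $a_j=e_j$, and $a_l=e_l=0$ for $l>j$. No gate depends on coordinates that stay below $1/2$.
\item[(G4)] Let $\Gamma_j\ge\Gamma_j'\ge0$ depend only on variables of block $j$, with values, gradients and Hessians bounded by $Cm$, $C\sqrt m$ and $C$. Then $\sum_j[(a_j-e_j)\Gamma_j+e_j\Gamma_j']$ has Hessian norm at most $C$. With the $\Gamma_j,\Gamma_j'$ held fixed, its partial derivative in each $y_l$ lies in $[0,Cm]$.
\end{itemize}
To check (G4), note that $a_j$ and $c_j$ have bounded gradients and Hessians as functions of $y$. For $c_j$ this holds because $\sum_{l\ge j}(4y_l-1)_+^3\le1$ wherever its derivatives are nonzero. As functions of $x$, the gates thus have gradients $O(m^{-1/2})$ and Hessians $O(1/m)$. The terms $a_j\Gamma_j$ couple only adjacent blocks, and by (G1) only one term with $e_j$ contributes. This gives the bounds. The sign holds because the $j$th summand equals $a_j[c_j\Gamma_j+(1-c_j)\Gamma_j']$, which is nondecreasing in $a_j$ and $c_j$.

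Fix $0<\tau\le1/2$. For each outcome of the device sampling, a \emph{schedule} orders the contacts within each round and assigns to them increasing sets of \emph{revealed} coordinates. We require that, at each contact, $F_k-\frac12\|\cdot\|^2$ does not depend on the unrevealed coordinates as long as they all lie in $(-\tau,\tau)$.

\begin{lemma}\label{lem:embed}
Let $B_1\ge2$ and $\lambda_0\ge1$. Let $F_k=\frac12\|\cdot\|^2+U_k$ be $(B_1,B_p)$-dissimilar $C^2$ functions of the blocks and possibly of further coordinates, with each $U_k$ Lipschitz. Suppose that
\begin{itemize}
\item[(i)] $-\lambda_0I\preceq\nabla^2F_k\preceq\kappa\lambda_0I$;
\item[(ii)] $\E_kU_k(0)\le0$ and $\E_kU_k\ge-C_1mM$, where $M\le T/(40C_1\lambda_0)$;
\item[(iii)] $\|\nabla f\|^2\ge m/4$ whenever some $y_j<3/4$;
\item[(iv)] some schedule for $R$ rounds reveals at most $m/4$ coordinates of $x_M$, with probability at least $3/4$.
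\end{itemize}
Then the conclusion of Theorem~\ref{th:lower} holds for every method with at most $R$ rounds.
\end{lemma}

\begin{proof}
For each coordinate $\alpha$, introduce a variable $w_\alpha\in\R^d$ and an independent uniform unit vector $o_\alpha\in\R^d$. Let $x(w)_\alpha=\ip{o_\alpha}{w_\alpha}$, and set
\[
\hat F_k(w)=\tfrac12\|w\|^2+\psi(2-\|w\|/\varrho)\,U_k(x(w)).
\]
Since $U_k$ is Lipschitz, the derivatives of the cutoff contribute $O(1/\varrho)$ to the Hessian, and $\|\nabla\hat F_k(w)-w\|$ is bounded uniformly in $w$, $d$ and $\varrho\ge1$. The constants here may depend on the instance. Choose $\varrho$ large. Then the Hessians lie between $-2\lambda_0I$ and $2\kappa\lambda_0I$. For $\|w\|\ge\varrho$ we have $\|\nabla\hat F_k\|\le2\|\nabla\hat f\|$ and $\|\nabla\hat f\|^2\ge m$.

For $\|w\|\le\varrho$ we have $\|\nabla\hat F_k(w)\|^2=\|\nabla F_k(x(w))\|^2+\|w^\perp\|^2$, where $w^\perp$ is the part of $w$ orthogonal to the $o_\alpha$. The same identity holds for $\hat f$. To see that dissimilarity is preserved, write $\|\nabla F_k\|=t_k\|\nabla f\|$ and $\vartheta=\|\nabla f\|^2/\|\nabla\hat f\|^2$; the case $\nabla f=0$ is immediate. Then
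\[
\|\nabla\hat F_k\|/\|\nabla\hat f\|=(\vartheta t_k^2+1-\vartheta)^{1/2}\le\max\{t_k,1\}.
\]
It therefore suffices that
\begin{equation}\label{eq:strong}
\big(\E_k\max\{\|\nabla F_k\|,\|\nabla f\|\}^r\big)^{1/r}\le B_r\|\nabla f\|,\qquad r\in\{1,p\}.
\end{equation}
In this lemma, the dissimilarity hypothesis is understood in the form \eqref{eq:strong}. For both instances below we verify the stronger bound $\|\nabla f\|+\|\nabla F-\nabla f\|_{(r)}\le B_r\|\nabla f\|$.

The final instance is $\alpha_1\alpha_2^2\hat F_k(w/\alpha_2)$, with $\alpha_1=\lambda/(2\lambda_0)$ and $\alpha_1^2\alpha_2^2m=20\epsilon$. Its Hessians satisfy \eqref{eq:ass}, and its gap is at most $\alpha_1\alpha_2^2C_1mM\le\Delta$. The threshold $m/4$ becomes $5\epsilon$. We continue in the unscaled variables.

Condition on the sampled devices and the randomness of the method. Consider a simulated run in which each contact uses $\hat F_k$ with the unrevealed $o_\alpha$ replaced by $0$. This function obeys the same Hessian bounds. Call a point a \emph{probe} if it is a query point, a returned minimizer, or the final output. In the simulated run, each probe depends only on the vectors revealed so far. By Chebyshev's inequality, it has norm at most $2\varrho$ and an unrevealed coordinate of size at least $\tau$ with probability at most $4\varrho^2/(d\tau^2)$. For large $d$, no probe is of this kind with probability at least $3/4$.

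On that event the simulated and true functions agree near every probe. Their derivatives agree there. A simulated minimizer is a stationary point of the true subproblem, which is strongly convex, so it is the true minimizer. By induction the two runs coincide. If the event in (iv) also holds, the output has norm at least $\varrho$ or has $y_M\le1/4$. In either case $\|\nabla\hat f\|^2\ge m/4$. Both events hold with probability at least $1/2$, and averaging gives a fixed choice of the $o_\alpha$ with this property.
\end{proof}

\subsection{The Term $T\sW/K$}

In this instance, each coordinate of a block can be discovered only by one rare device. That device acts through a convex function, which an extra coordinate $h_j$ of block $j$ switches on and off. Set
\[
\bar\kappa=\min\{\kappa,(B_p/30)^q\},\qquad m=4\big\lfloor\min\{B_1,B_p\bar\kappa^{-1/q}\}^2/900\big\rfloor\ge4 .
\]
Let $\omega(t)=\int_{-\infty}^t2\psi(u/\sqrt m-18)\,du$. It is convex, with $\omega''\le4/\sqrt m$. It vanishes for $t\le18\sqrt m$ and has slope $2$ for $t\ge19\sqrt m$. Let $\chi$ be smooth and nondecreasing, with compactly supported derivative, $|\chi|\le2$, and $\chi(u)=u$ on $[-1,1]$. Define
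\begin{align*}
f(x,h)={}&\tfrac12\|x\|^2+\tfrac12\|h\|^2-\sum_j\Big[(a_j-e_j)\Big(m\bar\varphi+\sum_i\varphi(x_{j,i})\Big)+e_j\,m\,\varphi(h_j/\sqrt m)\Big]\\
&+\sum_{j,i}\big[\omega(h_j-\chi(x_{j,i}))-\omega(h_j+2)\big].
\end{align*}
Devices $k=1,\dots,m$ have weight $1/(m\bar\kappa)$ each, and device $0$ has the remaining weight. With $\Omega_k=\sum_j\omega(h_j-x_{j,k})$ and $\Omega_0=0$, let
\[
F_k=f-\sum_{i=1}^m\Omega_i+m\bar\kappa\,\Omega_k .
\]
The average of the $F_k$ is $f$, and each $U_k$ is Lipschitz.

\emph{Conditions (i) and (ii).} By (G4) and $\omega''\le4/\sqrt m$, we have $\|\nabla^2f\|\le C\sqrt m$. Also $0\preceq\nabla^2\Omega_k\preceq(8/\sqrt m)I$. So (i) holds with $\lambda_0=C\sqrt m$. Each term of the last sum in $f$ lies in $[-8,0]$, so (ii) holds with $M=\lfloor T/(C\sqrt m)\rfloor$. We have $M\ge1$ because $\sqrt m\le B_1\le T/C_0$.

\emph{Condition (iii).} By the sign in (G4),
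\begin{align}
\partial_{x_{j,i}}f&\le x_{j,i}-(a_j-e_j)\varphi'(x_{j,i})-\omega'(h_j-\chi(x_{j,i}))\chi'(x_{j,i})\le x_{j,i},\label{eq:dx}\\
\partial_{h_j}f&=h_j-\sqrt m\,e_j\varphi'(h_j/\sqrt m)-r_j,\qquad0\le r_j\le16\sqrt m .\label{eq:dh}
\end{align}
Take $j$ as in (G2). If $e_j\le1/2$ or $h_j\ge20\sqrt m$, then \eqref{eq:dx} gives $\partial_{x_{j,i}}f\le-1$ for every coordinate below $1$, and there are more than $m/4$ of these. Otherwise \eqref{eq:dh} gives $\partial_{h_j}f\le-\sqrt m$.

\emph{Dissimilarity.} If $\omega'(h_j-x_{j,k})\ne0$, then $x_{j,k}<-\sqrt m$ or $h_j>17\sqrt m$. When $e_j=0$, either case gives a partial derivative of $f$ in block $j$ of size at least $\sqrt m$, by \eqref{eq:dx} and \eqref{eq:dh}. At most one block has $e_j\ne0$, and then $\|\nabla f\|^2\ge m/4$ by (G1) and (iii). So at most $5\|\nabla f\|^2/m$ blocks contribute to $\nabla\Omega_k$, each with squared norm at most $8$. Hence $\|\nabla\Omega_k\|\le7\|\nabla f\|/\sqrt m$, and for $r\in\{1,p\}$,
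\[
\|\nabla f\|+\|\nabla F-\nabla f\|_{(r)}\le\big(1+7\sqrt m+7\sqrt m\,\bar\kappa^{1-1/r}\big)\|\nabla f\|\le15\sqrt m\,\bar\kappa^{1-1/r}\|\nabla f\|\le B_r\|\nabla f\| .
\]

\emph{Schedule.} Phase $j$ begins by revealing all earlier blocks and $h_j$. A contact with a device $k\ge1$ reveals $x_{j,k}$, and the phase ends after $m/4$ such contacts. After phase $M$, everything is revealed.

Suppose that in phase $j$ all unrevealed coordinates lie in $(-1/2,1/2)$. By (G3), the gated terms do not depend on them. All $\omega$ terms of later blocks vanish. For an unrevealed $x_{j,i}$ we have $i\ne k$, and the term $\omega(h_j-\chi(x_{j,i}))$ of $f$ cancels the corresponding term of $\Omega_i$. So this is a schedule with $\tau=1/2$.

In $R$ rounds, the expected number of contacts with devices $k\ge1$ is $RK/\bar\kappa$. By Markov's inequality, (iv) holds for $R\le Mm\bar\kappa/(16K)$. This bound is of order
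\[
\frac{T\sqrt m\,\bar\kappa}{K}\ge\frac{T\min\{B_1\bar\kappa,B_p\bar\kappa^{1/p}\}}{CK}\ge\frac{T\sW}{CK}.
\]

\subsection{The Term $T\sD$}

Let $m=16\lfloor\min\{\sqrt\kappa,B_1/C_2\}\rfloor$ and $\Theta=C_3m^2$, where we choose the constant $C_3$ first and $C_2$ afterwards. Let $\tau=1/(12m\sqrt M)$. Take an even convex $C^2$ function $\sigma$ with $\sigma(0)=0$ and $\sigma''\le1$, whose second derivative on $[0,\infty)$ equals $1$ on $[3\tau,1]$ and vanishes outside $[2\tau,2]$. Then $\sigma$ is Lipschitz, vanishes on $[-2\tau,2\tau]$, and satisfies $\min\{|u|,1\}\le|\sigma'(u)|+3\tau$. Define
\[
f(x)=\tfrac12\|x\|^2-\sum_j\Big[(a_j-e_j)\sum_i\varphi(x_{j,i})+e_j\sum_{i\le m/8}\varphi(x_{j,i})\Big]+\Theta\sum_j\sum_{i<m}\sigma(x_{j,i}-x_{j,i+1}).
\]
There are two devices of equal weight. In the last sum, $F_1$ keeps only the links with even $i$ and $F_2$ only those with odd $i$, each with coefficient $2\Theta$. By (G4), their Hessians lie between $-CI$ and $Cm^2I$. So (i) and (ii) hold with $\lambda_0=C$ and $M=\lfloor T/C\rfloor$.

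Let $(Dx_j)_i=x_{j,i}-x_{j,i+1}$ and $t_j=\sigma'(Dx_j)$, with scalar functions applied coordinatewise. The gradient of $f$ in block $j$ is
\[
G_j=x_j-\rho_j(x_j)+e_j\iota_j+\Theta D^\top t_j,\qquad\rho_j(u)=a_j\varphi'(u)+\upsilon_j\psi'(2u-1),
\]
where $\iota_{j,i}=\varphi'(x_{j,i})\mathbf 1[i>m/8]$, and $0\le\upsilon_j\le C$ by (G4). The function $\rho_j$ is bounded and Lipschitz, so $\|D\rho_j(x_j)\|\le C(\|t_j\|+3\tau\sqrt m)$. We also have $\ip{Dx_j}{t_j}\ge0$. Moreover $\|t_j\|\le m\|D^\top t_j\|$, because $t_j$ consists of partial sums of $D^\top t_j$. Taking the inner product of $G_j$ with $D^\top t_j$ therefore gives
\[
\Theta\|D^\top t_j\|\le\|G_j\|+C\sqrt m\,e_j+Cm^2\|D^\top t_j\|+C\tau m^{3/2}.
\]
For large $C_3$, it follows that
\begin{equation}\label{eq:tension}
\Theta\|t_j\|\le2m\|G_j\|+Cm^{3/2}(e_j+M^{-1/2}),
\end{equation}
with $C$ independent of $C_3$.

\emph{Condition (iii).} Take $j$ as in (G2), and suppose $\|G_j\|<\sqrt m$. For large $C_3$, \eqref{eq:tension} gives $\sum_i|t_{j,i}|\le\sqrt m\|t_j\|\le1/4$. Hence $\sum_i\min\{|(Dx_j)_i|,1\}\le1/2$, and the coordinates of $x_j$ differ by at most $1/2$. One of them is below $1$, so either all are below $-1$ or all lie in $[-2,2]$. In both cases
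\[
\sum_iG_{j,i}\le\sum_ix_{j,i}-\sum_{i\le m/8}\varphi'(x_{j,i})\le-m ,
\]
which contradicts $\|G_j\|<\sqrt m$.

\emph{Dissimilarity.} Writing $t=(t_j)_j$, we have $\|\nabla F_k-\nabla f\|\le2\Theta\|t\|$. If some $y_j<3/4$, square \eqref{eq:tension} and sum over $j$. By (G1) and (iii),
\[
\Theta^2\|t\|^2\le Cm^2(\|\nabla f\|^2+m)\le Cm^2\|\nabla f\|^2 .
\]
Otherwise $a_j=1$ and $e_j=\upsilon_j=0$ for all $j$. Since $u-\varphi'(u)$ is nondecreasing, $\ip{D(x_j-\rho_j(x_j))}{t_j}\ge0$, and the same inner product gives $\Theta\|t_j\|\le m\|G_j\|$. In both cases $\|\nabla f\|+\|\nabla F_k-\nabla f\|\le Cm\|\nabla f\|\le B_1\|\nabla f\|$ for large $C_2$.

\emph{Schedule.} Phase $j$ lasts $m/16$ rounds and begins by revealing all earlier blocks. In its $s$th round, put the contacts with device $1$ first and reveal the first $m/8+2s-1$ coordinates of $x_j$. Then reveal one more coordinate for the contacts with device $2$. Since $m/8$ is even, the link that leaves the revealed prefix never belongs to the contacted device. Links between unrevealed coordinates in $(-\tau,\tau)$ vanish, and (G3) handles the gated terms. The prefix has length at most $m/4$. So (iv) holds surely for $R\le Mm/16$, whichever devices are contacted. This bound is of order $T\sD$.

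Apply Lemma~\ref{lem:embed} to the instance with the larger bound. That bound is at least $T(\sD+\sW/K)/C_0$ for large $C_0$, which proves Theorem~\ref{th:lower}. \hfill$\square$

\end{document}
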